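\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Bag}{\mathsf{B}}
\newcommand{\Tilt}{\mathsf{T}}
\newcommand{\Sch}{\mathsf{S}}

\title{Plant and Classify: An Exact Identity and the Optimal Error Gap\\ for Conditional Independence Testing with an Imperfect Mimic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given samples of $(X,Y,Z)$ and a generator $q(y|z)$ that imitates $p(y|z)$, the Mimic and Classify method of Sen et al.\ tests conditional independence (CI) by comparing the errors of two classifiers, one of which is not shown $X$. Its main theorem asserts that, if $q$ covers the support of $p$, the gap between the two Bayes errors vanishes only under CI. We show that this is false, and prove a stronger statement for a modified task: decide whether the real $Y$ has been planted among a Poisson$(m)$ number of draws from $q$. For every covering mimic and for general measures, the gap $\Delta_m$ of this task satisfies $\int_0^\infty\Delta_m\,dm/m=\frac12 I(X;Y|Z)$. We then find the largest gap that any binary task built from $(Y,Z)$ and $q$ can guarantee, when the dependence is at least $\delta$ in total variation and the mimic has Kullback--Leibler error at most $K$. It is $\delta^2/(\delta+\sqrt K+K\log(1/\delta))$ up to universal constants, and it is $(1+o(1))\,\delta^2/(K\log(1/\delta))$ for fixed $K$ as $\delta\to0$. In contrast, a task that uses only one draw from the mimic, with any loss in $[0,1]$, guarantees at most $4\delta e^{-K/(2\delta)}$.
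\end{abstract}

\section{Introduction}

Tests of conditional independence are the basic step of many algorithms for causal discovery and variable selection. In \textbf{CI-Testing} we observe i.i.d.\ copies of a triple of random vectors $(X,Y,Z)\sim P$, and must decide between $\mathcal H_0:P=P^{CI}$ and $\mathcal H_1:P\ne P^{CI}$, where $P^{CI}=P_{XZ}(dx,dz)\,p(dy|z)$. The conditional law $p(dy|z)$ is unknown, but a generative model supplies a \textit{mimic} $q(dy|z)$. We study reductions of this problem to binary classification, with four requirements in mind:

\textbf{(C1) Soundness:} The two Bayes errors being compared should differ exactly when $\mathcal H_1$ holds, even if the mimic is poor.

\textbf{(C2) Size of the Gap:} Trained classifiers are not Bayes optimal, so the difference should be as large as possible.

\textbf{(C3) Independence of Dimension:} The guarantee should depend only on the strength of the dependence and on the error of the mimic.

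\textbf{(C4) Arbitrary Laws:} Neither densities nor smoothness should be needed.

\subsection{Prior Art}

The classifier test of \cite{ccit} separates the data from an approximate sample of $P^{CI}$. The conditional randomization test \cite{crt} and its generative version \cite{gcit} need an exact or very accurate sampler. Doubly robust tests \cite{dgcit,zhys,zys} use two generators and need the product of their errors to vanish quickly.

Sen, Shanmugam, Asnani, Rahimzamani and Kannan \cite{mimic} proposed to dispense with accuracy. They classify real against mimicked data twice, with and without $X$. Their Theorem 1 asserts that the two Bayes errors agree if and only if $\mathcal H_0$ holds, provided that $q(y|z)>0$ wherever $p(y,z)>0$. The ``only if'' part fails for every mimic with a density (Proposition \ref{prop:false}).

Qualitative repairs follow from known results, and we do not claim them. Mukherjee, Asnani and Kannan \cite{ccmi} observe that a difference of two Kullback--Leibler (KL) divergences cancels the error of the mimic and equals $I(X;Y|Z)$. They also remark that total variation admits no such clean relation. Classically, a statistic preserves a finite, strictly convex $f$-divergence only if it is sufficient, and such divergences are integrals of Bayes errors over the class prior \cite{lv,rw}. So one may use a strictly proper loss, or a random class prior as in \cite{lz}. This settles \textbf{(C1)} but not \textbf{(C2)}: with a bounded loss, each of these repairs has an exponentially small worst-case gap (Theorem \ref{thm:calls}).

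The closest quantitative results that we know concern scoring rules. For a one-dimensional forecast with an unknown prior, Li, Hartline, Shan and Wu \cite{lhsw} show that the best guaranteed gain from a signal is quadratic in its strength. Chen and Yu \cite{cy} study related max-min problems on finite state spaces. These works do not treat an arbitrary outcome space on which the prior is known up to a KL error. This leaves the question: \textbf{\textit{how large an error gap can be extracted from an imperfect mimic, and by which classification task?}}

\subsection{Main Contributions}

We answer the question up to universal constants, and exactly in the limit of weak dependence. The method has two steps.

Step 1 \textbf{Plant:} Draw a Poisson number of decoys from the mimic, and add the real $Y$ with probability $1/2$.

Step 2 \textbf{Classify:} Decide, with and without $X$, whether the real $Y$ is present.

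Hiding a real sample among decoys is familiar from contrastive learning \cite{cpc}, where one locates it under the logarithmic loss. We keep the binary label and the zero-one loss of \cite{mimic}. Section \ref{sec:approach} gives the algorithm, and the results are as follows.

\textbf{An Exact Identity:} The gap, integrated over the logarithm of the mean number of decoys, is half the conditional mutual information for every covering mimic (Theorem \ref{thm:identity}; \textbf{C1}, \textbf{C4}). In form this resembles the I-MMSE formula \cite{gsv}. The proof uses Kendall's identity, a version of the ballot theorem \cite{takacs,bertoin}.

\textbf{The Optimal Gap:} Theorem \ref{thm:optimal} gives matching dimension-free bounds over all tasks built from $(Y,Z)$ and $q$, with the sharp asymptotic constant (\textbf{C2}, \textbf{C3}).

\textbf{No Support Condition:} After Gaussian smoothing, the characterization of $\mathcal H_0$ holds for every mimic (Section \ref{sec:general}).

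\textbf{The Cost of a Poor Mimic:} The optimal task uses exponentially many decoys. Section \ref{sec:mimic} shows that this is necessary when the mimic can only be sampled.

\section{Our Approach: Plant and Classify}
\label{sec:approach}

The mimic is a fixed Markov kernel, trained on separate data. Put $Q=P_{XZ}(dx,dz)\,q(dy|z)$ and
\[
\delta(P)=\TV(P,P^{CI}),\qquad K(P,q)=\KL(P_{YZ}\,\|\,Q_{YZ}).
\]
We say that $q$ \textit{covers} $P$ if $P_{YZ}\ll Q_{YZ}$. The support condition of \cite{mimic} implies this, and so does $K(P,q)<\infty$. Logarithms are natural.

\begin{definition}
A \textit{scheme} $\Sch$ assigns to each mimic $q$ a Markov kernel that turns $(Y,Z)$ into a label $L\in\{0,1\}$ and a view $V$. Let $e_1$ and $e_2$ be the Bayes errors for predicting $L$ from $(V,Z)$ and from $(X,V,Z)$. The \textit{gap} is $\Delta(\Sch)=e_1-e_2\ge0$.
\end{definition}

Under $\mathcal H_0$, the pair $(L,V)$ is independent of $X$ given $Z$, so every scheme has gap zero. We use three constructions.

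a) \textbf{Planting, $\Bag_m$ ($m>0$):} Draw a Poisson$(m)$ number of independent decoys from $q(\cdot|Z)$, and a fair bit $L$. If $L=1$, add $Y$ to the decoys. The view is the resulting list in uniformly random order. We write $\Delta_m=\Delta(\Bag_m)$.

b) \textbf{Tilting, $\Tilt_\tau$ ($\tau>0$):} With probability $1/(1+\tau)$ set $L=1$ and $V=Y$. Otherwise set $L=0$ and draw $V$ from $q(\cdot|Z)$. The scheme of \cite{mimic} is $\Tilt_1$.

c) \textbf{Mixing:} Choose a scheme at random, independently for each data point, and include the choice in the view. The gap of a mixture is the average of the gaps.

\begin{algorithm}[htbp]
\caption{CI-Testing by planting}
\label{alg}
\begin{algorithmic}[1]
\Require Dataset $D$, mimic $q$, a mixture $\Sch$ of the schemes $\Bag_m$ and $\Tilt_\tau$, threshold $\gamma$.
\State Apply $\Sch$ independently to each point of $D$ to get examples $(X,V,Z)$ with labels $L$.
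\State Split the examples into a training set and a test set.
\State Train a classifier $f_1$ on the features $(V,Z)$, and a classifier $f_2$ on $(X,V,Z)$.
\State Let $\widehat\Delta$ be the test error of $f_1$ minus the test error of $f_2$.
\State Return $\mathcal H_1$ if $\widehat\Delta>\gamma$, and $\mathcal H_0$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results with the Bayes Optimal Classifiers}

We state the two main theorems first, and then the steps that lead to them. Proofs not given here are in the appendices.

\begin{theorem}\label{thm:identity}
For every $P$ and every mimic $q$ that covers $P$,
\[
\int_0^\infty\Delta_m\,\frac{dm}{m}=\frac12\,I(X;Y|Z)\qquad\text{in }[0,\infty].
\]
In particular, if $m$ is drawn from any positive density on $(0,\infty)$, the gap is zero if and only if $\mathcal H_0$ holds.
\end{theorem}

\textbf{Remark:} The mimic affects how the gap is spread over $\log m$, but not its total. We do not assume $K(P,q)<\infty$. If $m$ is standard exponential, the task uses one decoy per data point on average.

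\medskip
The best gap that can be guaranteed is
\[
G(\delta,K)=\sup_{\Sch}\ \inf\{\Delta(\Sch):\ \delta(P)\ge\delta,\ K(P,q)\le K\},
\]
where the infimum is over pairs $(P,q)$ in all dimensions. The schemes in the supremum may use complete knowledge of $q$.

\begin{theorem}\label{thm:optimal}
There are universal constants $c,C>0$ such that, for all $0<\delta\le1/4$ and $K>0$,
\begin{equation}\label{eq:rate}
\frac{c\,\delta^2}{\delta+\sqrt K+K\log(1/\delta)}\le G(\delta,K)\le\frac{C\,\delta^2}{\delta+\sqrt K+K\log(1/\delta)}.
\end{equation}
Moreover, for each fixed $K>0$,
\begin{equation}\label{eq:sharp}
G(\delta,K)=(1+o(1))\,\frac{\delta^2}{K\log(1/\delta)}\qquad\text{as }\delta\to0.
\end{equation}
The lower bounds are achieved by mixtures of $\Bag_m$ and $\Tilt_\tau$ whose weights depend only on $(\delta,K)$. The upper bounds hold even when $q$ is uniform on $[0,1]$ and $P$ has a density on $[0,1]^3$.
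\end{theorem}

\subsection{Bayes Optimal Classifiers and Total Variation Distance}

With balanced classes, the Bayes error is $\frac12-\frac12\TV$. Hence
$2\Delta(\Tilt_1)=\TV(P,Q)-\TV(P_{YZ},Q_{YZ})$.
This difference can miss the dependence entirely.

\begin{proposition}\label{prop:false}
For every mimic with a density $q(y|z)$, there is a law $P$ with a density such that $p(\cdot|z)$ and $q(\cdot|z)$ are positive on the same set, $\delta(P)>0$, and $\Delta(\Tilt_1)=0$.
\end{proposition}

\begin{proof}
Let $Z$ have any density. Take a conditional density $h(y|z)$ that vanishes where $q$ does and has $\eta:=\EE\,\TV(h(\cdot|Z),q(\cdot|Z))>0$. For example, $h\propto(2+\tanh y_1)q$ will do. Let $X$ be uniform on $[0,1]$ and independent of $Z$, and let $p(y|x,z)=(1-x)q(y|z)+xh(y|z)$. Then $p(y|x,z)-q=x(h-q)$ and $p(y|z)-q=\frac12(h-q)$. Both total variation distances equal $\eta/2$, while $\delta(P)=\eta\,\EE|X-\frac12|=\eta/4$.
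\end{proof}

\textbf{Note:} This contradicts Theorems 1, 2, 3 and 5 of \cite{mimic}. The error is in step (c) of the proof of their Theorem 2. Once a coupling is conditioned on the two copies of $(Y,Z)$ being equal, the two copies of $X$ need not have the laws $p(x|y,z)$ and $p(x|z)$.

\medskip
From now on assume that $q$ covers $P$, and let $r(y,z)=dP_{YZ}/dQ_{YZ}$, so that $P^{CI}=rQ$. Let $R(x,y,z)$ be the density of the absolutely continuous part of $P$ with respect to $Q$. Write $\EE_X$ for integration over $x\sim p(dx|z)$ with $(y,z)$ fixed. Then $\EE_XR\le r$ holds $Q$-a.e., with equality a.e.\ if and only if $P\ll P^{CI}$. The local strength of the dependence is $t(y,z)=\EE_X(1-R/r)_+$, with $t=0$ where $r=0$. It satisfies
\[
0\le t\le1,\qquad \delta(P)=\EE_Q(r-R)_+=\EE_Q[rt]=\EE_P[t].
\]
We use the nonnegative functions $\varphi(s)=e^{-s}-1+s$ and $\psi(x)=x\log x-x+1$. Note that $K(P,q)=\EE_Q\psi(r)$.

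For fixed $z$ and a function $f\ge0$ with $\int f\,dq(\cdot|z)\le1$, define
\[
\kappa_f(s)=s-\int(1-e^{-sf(y)})\,q(dy|z),\qquad s\ge0.
\]
This is a convex increasing bijection of $[0,\infty)$. By Jensen's inequality,
\begin{equation}\label{eq:kappa}
s-1\le\varphi(s)\le\kappa_f(s)\le s.
\end{equation}
If $\int f\,dq=1$, then $\kappa_f(s)=\int\varphi(sf)\,dq$ and $\kappa_f'(0)=0$. We write $\kappa_r$ and $\kappa_R$ for the random functions given by $f=r(\cdot,Z)$ and $f=R(X,\cdot,Z)$. They determine the Laplace transform of the planting gap.

\begin{lemma}\label{lem:laplace}
For every $\lambda>0$,
\[
2\int_0^\infty e^{-\lambda m}\Delta_m\,dm=\EE\left[\frac1{\kappa_R^{-1}(\lambda)}-\frac1{\kappa_r^{-1}(\lambda)}\right].
\]
\end{lemma}

\subsection{Analysis of Algorithm \ref{alg}}

Theorem \ref{thm:identity} follows by integrating Lemma \ref{lem:laplace} over $\lambda$. The measure $dm/m$ has infinite mass, so Theorem \ref{thm:optimal} needs a localized form of the identity.

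Call $w:(0,\infty)\to[0,\infty)$ \textit{admissible} if $\int w(\lambda)\,d\lambda/\lambda=1$, $w$ is nondecreasing on $(0,1]$, and $w(\lambda)=w(1)e^{-(\lambda-1)_+/2}$ for $\lambda\ge1/e$. The mixture $\Bag^w$ draws $\lambda$ with density $w(\lambda)/\lambda$, draws $m$ from the exponential law with rate $\lambda$, and runs $\Bag_m$.

\begin{lemma}\label{lem:plant}
There are constants $c_b\in(0,1]$ for $b\ge2$, with $c_b\to1$ as $b\to\infty$, such that for every admissible $w$,
\[
\Delta(\Bag^w)\ge c_b\,\EE_P\big[t^2\,w(e^{-N})\,\one\{r\ge b\}\big],\qquad\text{where } N=-\log\kappa_r\Big(\frac1{b\,r(Y,Z)}\Big).
\]
\end{lemma}

Planting thus detects dependence at points where $r$ is large. Tilting handles the remaining points. The mixture $\Tilt^\theta$ draws $\tau\in(0,\infty)$ with density proportional to $\theta/(\theta+|\tau-1|)^2$ and runs $\Tilt_\tau$.

\begin{lemma}\label{lem:tilt}
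Let $K(P,q)\le K$, $\theta=\sqrt K>0$ and $r_0\ge2$. With $\delta_1=\EE_P[t\,\one\{r\le r_0\}]$,
\[
\Delta(\Tilt^\theta)\ge\frac{\delta_1^2}{120\,r_0^2\,(\delta_1+\sqrt K)}.
\]
\end{lemma}

For the converse, we build a law under which observing $X$ moves the density of $Y$ substantially, but almost only by rearranging its values. The values take one step of a random walk on a ladder. Random-walk steps with nearly equal marginals are a known source of counterexamples in martingale transport \cite{bj,js}.

\begin{lemma}\label{lem:ladder}
Let $\rho\in(0,1)$ and $\sigma_1,\dots,\sigma_n>0$. Put $\ell_i=\sigma_1+\dots+\sigma_i$, $\ell_0=0$, and $\Sigma=1+\rho\sum_{i=1}^n\coth(\sigma_i/2)$. Let $q$ be uniform on $[0,1]$. For every scheme $\Sch$ and every $\eta>0$, there is a law $P$ with a density on $[0,1]^3$ such that $r\le e^{\ell_{n-1}}$ and
\[
\delta(P)\ge\frac{n\rho}{\Sigma},\qquad
K(P,q)\le\min\Big\{\varphi(\ell_{n-1}),\ \rho\sum_{i=1}^n\ell_i\coth\frac{\sigma_i}2\Big\},\qquad
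\Delta(\Sch)\le\rho e_1+\eta\le\frac\rho2+\eta.
\]
\end{lemma}

Appendix \ref{app:optimal} derives Theorem \ref{thm:optimal} from Lemmas \ref{lem:plant}--\ref{lem:ladder}.

\textbf{Remark:} The proof of $\Delta(\Sch)\le\rho e_1+\eta$ uses only that the loss is nonnegative and the risks are finite. Hence the upper bounds of Theorem \ref{thm:optimal}, multiplied by two, hold for any label set and any loss with values in $[0,1]$.

\subsection{General Mimics}
\label{sec:general}

A generator may miss part of the support altogether. The characterization of $\mathcal H_0$ survives this after a small change.

\begin{corollary}
Draw $m$ from a positive density on $(0,\infty)$, run $\Bag_m$, and add an independent standard Gaussian vector to each entry of the list. For every $P$ and every $q$, covering or not, the gap is zero if and only if $\mathcal H_0$ holds.
\end{corollary}

\begin{proof}
This is planting for $(X,Y+W,Z)$, where $W$ is an independent standard Gaussian, with the smoothed mimic. Both conditional laws now have positive Lebesgue densities. By Theorem \ref{thm:identity}, the gap is zero if and only if $X$ and $Y+W$ are independent given $Z$. The conditional characteristic function of $(X,Y+W)$ at $(u,v)$ is that of $(X,Y)$ multiplied by $e^{-|v|^2/2}\neq0$. So one factorizes if and only if the other does.
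\end{proof}

\subsection{Finite Samples and p-values}

Condition on the training data. Let $\varepsilon_1,\varepsilon_2\ge0$ be the excess errors of $f_1,f_2$ over the Bayes errors, and let the test set have $n$ points. Then $\widehat\Delta$ is an average of $n$ i.i.d.\ variables in $[-1,1]$ with mean $\Delta(\Sch)+\varepsilon_1-\varepsilon_2$. Hoeffding's inequality gives the following.

\begin{corollary}
If $\varepsilon_1\le\varepsilon$ under $\mathcal H_0$, then $\exp(-n(\widehat\Delta-\varepsilon)_+^2/2)$ is a valid p-value. If $\varepsilon_1,\varepsilon_2\le g/4$ and $\gamma=g/2$, then Algorithm \ref{alg} errs with probability at most $e^{-ng^2/32}$, both under $\mathcal H_0$ and whenever $\Delta(\Sch)\ge g$.
\end{corollary}

\textbf{Note:} Conversely, a learner that is allowed excess error $\Delta(\Sch)$ may return the Bayes classifier of the first task for both tasks, and then $\widehat\Delta=0$. So $G(\delta,K)$ is, up to a constant, the classification accuracy that this kind of reduction requires. Some assumption on the learners is unavoidable, because no CI test with nontrivial power is valid for all laws with densities \cite{sp}.

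\section{Candidate \texttt{MIMIC} Functions}
\label{sec:mimic}

\textbf{Mimics with a bounded likelihood ratio:} If $Y$ lies in a set of volume $v$ and $p(y|z)\le a$, the uniform mimic has $r\le av$. For this mimic, \cite{mimic} asserts a gap of order $\delta/(av)$, which Proposition \ref{prop:false} rules out. The correct optimum is quadratic in $\delta$, but only logarithmic in the ratio.

\begin{corollary}\label{cor:bounded}
Let $\Gamma\ge2$ and $0<\delta\le1/4$. Over pairs $(P,q)$ with $r\le\Gamma$ and $\delta(P)\ge\delta$, the best guaranteed gap is $\delta^2/\log\Gamma$ up to universal constants. This order is achieved with at most $12\Gamma^2$ mimic draws per data point on average.
\end{corollary}

\textbf{Black-box generators:} A conditional GAN is used through its samples. The scheme that achieves \eqref{eq:rate} takes at most $e^{60(K+1)/\delta}$ of them per data point on average. The next result shows that this exponent has the right order when $K\ge1$ and $K/\delta$ is large. It is similar in spirit to the limits on estimating mutual information in \cite{ms}.

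\begin{theorem}\label{thm:calls}
Let $0<\delta\le1/4$ and $K>0$. Suppose that a scheme uses $q$ only through independent draws from $q(\cdot|Z)$, and that their number is chosen in advance, possibly at random, with mean $M$. Then, for the zero-one loss or any other loss with values in $[0,1]$,
\[
\inf\{\Delta(\Sch):\ \delta(P)\ge\delta,\ K(P,q)\le K\}\le4M\delta\,e^{-K/(2\delta)}.
\]
\end{theorem}

The case $M=1$ covers all variants of \cite{mimic} obtained by changing the class prior or the bounded loss. Planting raises their guarantee from exponentially small to polynomial in $\delta$ and $1/K$.

\section{Conclusion and Future Work}

A mimic that only covers the support does suffice for comparing two classifiers, once the task is to detect a planted sample. The gaps of this task integrate to half the conditional mutual information. Mixed with tilting, it achieves the optimal worst-case gap. Our results concern Bayes errors and the excess error that can be tolerated. We have not studied how many examples are needed to train the classifiers, and we report no experiments. Another open question is whether access to the density of the mimic permits an optimal task with a short view.

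\appendix

\section{Bayes Errors of Planting - Proof of Lemma \ref{lem:laplace}}

We use the following facts \cite[Theorem VII.1 and Corollary VII.3]{bertoin}. Let $(\xi_m)_{m\ge0}$ be a L\'evy process with no positive jumps whose paths are not monotone. Write $\EE e^{s\xi_m}=e^{m\kappa(s)}$, and let $T_u$ be the first passage time above $u>0$. For $\lambda>0$ we have $\EE e^{-\lambda T_u}=e^{-us_\lambda}$, where $s_\lambda$ is the largest root of $\kappa(s)=\lambda$. Moreover, Kendall's identity holds for measures on $(0,\infty)^2$:
\[
m\,\Pr(T_u\in dm)\,du=u\,\Pr(\xi_m\in du)\,dm .
\]
Together these give
\begin{equation}\label{eq:kendall}
\int_0^\infty e^{-\lambda m}\,\frac{\EE(\xi_m)_+}{m}\,dm=\int_0^\infty\EE e^{-\lambda T_u}\,du=\frac1{s_\lambda}.
\end{equation}
The two ends of \eqref{eq:kendall} also agree for the process $\xi_m=m$.

Condition on $Z$ for the first classifier, and on $(X,Z)$ for the second. Let $f$ be the density, with respect to $q(\cdot|Z)$, of the absolutely continuous part of the conditional law of $Y$. Thus $f=r$ or $f=R$. The probability that the list has length $k$ is $k/m$ times as large under $L=1$ as under $L=0$. Given $k$, the position of $Y$ is uniform. Hence the absolutely continuous part of the law of the list under $L=1$, relative to its law under $L=0$, has density
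\[
\frac km\cdot\frac1k\sum_{i=1}^kf(y_i)=\frac{S_m}m,\qquad S_m:=\sum_{i=1}^kf(y_i).
\]
The singular part of the law of $Y$ only produces lists that meet a $q$-null set. So the conditional Bayes error is
\[
\tfrac12\,\EE\min(S_m/m,1)=\tfrac12-\tfrac12\,\EE(m-S_m)_+/m ,
\]
with expectations under $L=0$. There $S_m$ has the law of a compound Poisson process at time $m$, and $\xi_m=m-S_m$ has exponent $\kappa_f$. Apply \eqref{eq:kendall} with $f=R$ and with $f=r$, subtract, and take expectations. \qed

\section{The Identity - Proof of Theorem \ref{thm:identity}}

For $u,v\ge0$ let
\[
\beta(u,v)=e^{-u}-e^{-v}+e^{-v}(u-v)=\int_v^u(u-x)e^{-x}\,dx\ge0 .
\]
For fixed $z$, put $j(s)=\EE_X\kappa_R(s)-\kappa_r(s)$. Then
\begin{equation}\label{eq:j}
j(s)=\int(\EE_Xe^{-sR}-e^{-sr})\,dq=\int\big[\EE_X\beta(sR,sr)+se^{-sr}(r-\EE_XR)\big]\,dq ,
\end{equation}
and both terms in the bracket are nonnegative. For $r>0$,
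\[
\int_0^\infty\beta(sR,sr)\,\frac{ds}{s^2}=\int_r^R\frac{R-x}{x}\,dx=r\,\psi(R/r),\qquad
\int_0^\infty e^{-sr}\,\frac{ds}s=\infty .
\]
If $P\ll P^{CI}$, the second term of \eqref{eq:j} vanishes and $\EE_Q[r\psi(R/r)]=I(X;Y|Z)$. Otherwise the second term contributes $\infty$, and $I(X;Y|Z)=\infty$. In both cases,
\begin{equation}\label{eq:cmi}
\EE\int_0^\infty j(s)\,\frac{ds}{s^2}=I(X;Y|Z).
\end{equation}

Next note that
\begin{equation}\label{eq:layer}
\frac1{\kappa_f^{-1}(\lambda)}=\int_0^\infty\one\{\kappa_f(s)>\lambda\}\,\frac{ds}{s^2}.
\end{equation}
Integrating Lemma \ref{lem:laplace} over $\lambda>\epsilon$ therefore gives
\[
2\int_0^\infty e^{-\epsilon m}\Delta_m\,\frac{dm}m=\EE\int_0^\infty\big[(\kappa_R(s)-\epsilon)_+-(\kappa_r(s)-\epsilon)_+\big]\,\frac{ds}{s^2}.
\]
Fubini's theorem applies because, by \eqref{eq:kappa}, $|\kappa_R-\kappa_r|\le1$ and only $s>\epsilon$ contributes. Let $s_0=\kappa_r^{-1}(\epsilon)$, which depends only on $Z$ and $\epsilon$. The right side equals
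\begin{equation}\label{eq:three}
\EE\int_{s_0}^\infty j(s)\,\frac{ds}{s^2}
+\EE\int_{s_0}^\infty(\epsilon-\kappa_R(s))_+\,\frac{ds}{s^2}
+\EE\int_0^{s_0}(\kappa_R(s)-\epsilon)_+\,\frac{ds}{s^2}.
\end{equation}
Let $\epsilon\downarrow0$, so that $s_0\downarrow0$. The left side increases to $2\int\Delta_m\,dm/m$, and the first term of \eqref{eq:three} increases to $I(X;Y|Z)$ by \eqref{eq:cmi}. The other two terms are nonnegative, so the identity follows if $I(X;Y|Z)=\infty$.

Suppose that $I(X;Y|Z)<\infty$. The second term is at most $\EE[\kappa_r(s_0)/s_0]$. This tends to zero by bounded convergence, since $\kappa_r'(0)=0$. For the third term, we now have $\int R\,dq=1$ almost surely, so
\[
\kappa_R(s)-\epsilon=\int[\varphi(sR)-\varphi(s_0r)]\,dq\le\int\varphi(sR)\,\one\{sR>s_0r\}\,dq .
\]
Since $\varphi(sR)/s$ is nondecreasing in $s$, the third term is at most
\[
\EE_Q\Big[\frac{\varphi(s_0R)}{s_0}\,\log_+\frac Rr\Big].
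\]
The integrand tends to zero pointwise. It is dominated by $R\log_+(R/r)$, which is integrable because $I(X;Y|Z)<\infty$. This proves the identity.

Finally, $\Delta_m\ge0$. So a mixture with a positive density has gap zero if and only if $\Delta_m=0$ for almost every $m$. By the identity, this means $I(X;Y|Z)=0$, which is $\mathcal H_0$. \qed

\section{Analysis of Algorithm \ref{alg} - Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:plant}}

\textit{Step 1: linearization.} Let $\Omega(u)=\int_0^uw$. By Lemma \ref{lem:laplace} and \eqref{eq:layer},
\[
2\Delta(\Bag^w)=\EE\int_0^\infty\big[\EE_X\Omega(\kappa_R(s))-\Omega(\kappa_r(s))\big]\,\frac{ds}{s^2}.
\]
Each of the two integrals is at most $\int w(\lambda)\,d\lambda/\lambda=1$, because $\kappa_f^{-1}(\lambda)\ge\lambda$.

For $s\le1$, both arguments of $\Omega$ lie in $[0,1]$, where $\Omega$ is convex. So the bracket is at least $w(\kappa_r(s))\,j(s)$.

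For $s>1$ we claim that the bracket is nonnegative. First,
\[
\tfrac12(e^{-u}-e^{-v})^2=\int_v^u(e^{-v}-e^{-x})e^{-x}\,dx\le\int_v^u(e^{-v}-e^{-x})\,dx=\beta(u,v).
\]
With Jensen's inequality and \eqref{eq:j}, this gives $\EE_X(\kappa_R(s)-\kappa_r(s))^2\le2j(s)$. By \eqref{eq:kappa}, both arguments of $\Omega$ lie in $[\max(1/e,s-1),s]$. On this interval $w$ is Lipschitz, $w\ge w(s)$, and $w'\ge-\frac12\sqrt e\,w(s)\ge-w(s)$. By Taylor's formula, the bracket is at least
\[
w(s)j(s)-\tfrac12w(s)\,\EE_X(\kappa_R(s)-\kappa_r(s))^2\ge0 .
\]
We conclude that
\begin{equation}\label{eq:linear}
2\Delta(\Bag^w)\ge\EE\int_0^1w(\kappa_r(s))\,j(s)\,\frac{ds}{s^2}.
\end{equation}

\textit{Step 2: a truncated Pinsker inequality.} We find constants $c_b\in(0,1]$ with $c_b\to1$ such that every random variable $\Lambda\ge0$ with $\EE\Lambda\le1$ satisfies
\begin{equation}\label{eq:pinsker}
\int_{1/b}^b(\EE e^{-v\Lambda}-e^{-v})\,\frac{dv}{v^2}\ge2c_b\,\big(\EE(1-\Lambda)_+\big)^2 .
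\end{equation}
We adapt Kemperman's proof of Pinsker's inequality \cite{kemperman}. Let $g(x)=3(x-1)^2/(2(x+2))$. Then $g\le\psi$, because both vanish to first order at $1$ and $g''(x)=27/(x+2)^3\le1/x$. Let $F_b(x)=\int_{1/b}^b\beta(vx,v)\,v^{-2}dv$, which increases to $\psi(x)$ as $b\to\infty$.

The ratio $F_b/g$ extends to a positive continuous function on $[0,\infty]$. Its value is $e^{-1/b}-e^{-b}$ at $x=1$, and $\frac23\int_{1/b}^be^{-v}dv/v$ at $x=\infty$. Hence $\min(1,F_b/g)$ increases to $1$ at every point of this compact set. Let $c_b>0$ be its minimum. By Dini's theorem, $c_b\to1$.

If $\EE\Lambda=1$, the left side of \eqref{eq:pinsker} is $\EE F_b(\Lambda)\ge c_b\EE g(\Lambda)$. By Cauchy--Schwarz, $\EE g(\Lambda)\ge\frac12(\EE|\Lambda-1|)^2=2(\EE(1-\Lambda)_+)^2$. If $\EE\Lambda<1$, replace $\Lambda$ with probability $\eta$ by the constant that makes the mean equal to $1$, and let $\eta\to0$. Both sides of \eqref{eq:pinsker} converge, since they involve only bounded functions of $\Lambda$.

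\textit{Step 3: localization.} Insert the first expression of \eqref{eq:j} into \eqref{eq:linear}. The integrand is nonnegative, so we may keep only the points with $r\ge b$, and only $s\in[1/(br),b/r]\subset(0,1]$. There $w(\kappa_r(s))\ge w(e^{-N})$. The substitution $v=sr$ gives $ds/s^2=r\,dv/v^2$, and the factor $r$ turns $Q_{YZ}$ into $P_{YZ}$. Now apply \eqref{eq:pinsker} with $\Lambda=R/r$. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}

The Bayes errors of $\Tilt_\tau$ are $e_1=\EE_Q\min(r,\tau)/(1+\tau)$ and $e_2=\EE_Q\min(R,\tau)/(1+\tau)$. Fix $(y,z)$ and put $d=rt\le r$. Then
\[
\min(r,\tau)-\EE_X\min(R,\tau)\ge(d-|r-\tau|)_+ .
\]
Indeed, the left side is nonnegative by Jensen's inequality. It is at least $d-|r-\tau|$ because $\min(R,\tau)\le\min(R,r)+(\tau-r)_+$ and $\EE_X\min(R,r)=r-d$.

The density of $\tau$ is at least $\theta/(2(\theta+|\tau-1|)^2)$. Suppose that $0<r\le r_0$, and put $u=|r-1|$. Let $J=[r-d/2,r]$ if $r\ge1$, and $J=[r,r+d/2]$ otherwise. Then $J\subset(0,r_0]$, and $d-|r-\tau|\ge d/2$ on $J$. There are two cases.
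\begin{itemize}
\item If $d/2\le u+\theta$, then $|\tau-1|\le\max(u,\theta)$ on $J$. So $\Pr(\tau\in J)\ge d\theta/(16\max(u,\theta)^2)$.
\item Otherwise $J$ contains an interval of length $\theta$ with endpoint $1$. So $\Pr(\tau\in J)\ge1/4$.
\end{itemize}
Combining the cases,
\[
\Delta(\Tilt^\theta)\ge\frac1{1+r_0}\,\EE_Q\left[\frac{d^2\,\one\{r\le r_0\}}{8d+32(\theta+u^2/\theta)}\right].
\]
On $[0,r_0]$ we have $\psi(r)\ge u^2/(2r_0)$, so $\EE_Q[u^2\one\{r\le r_0\}]\le2r_0K$. Also $\EE_Q[d\,\one\{r\le r_0\}]=\delta_1$. By Cauchy--Schwarz,
\[
\Delta(\Tilt^\theta)\ge\frac{\delta_1^2}{(1+r_0)\big(8\delta_1+32(1+2r_0)\sqrt K\big)}\ge\frac{\delta_1^2}{120\,r_0^2(\delta_1+\sqrt K)}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:ladder}}

\textit{The ladder.} Put $x_i=e^{\ell_i}$ and $h_i=x_i-x_{i-1}$. Define a finite measure $\nu$, and two functions $\xi,\xi'$ on its atoms, by the following table.
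\begin{center}
\begin{tabular}{llll}
\toprule
atom & mass & $\xi$ & $\xi'$\\
\midrule
base & $1$ & $1$ & $1-\rho$\\
$\mathrm{up}_i$, $1\le i\le n$ & $\rho/h_i$ & $x_{i-1}$ & $x_i$\\
$\mathrm{down}_i$, $1\le i<n$ & $\rho/h_i$ & $x_i$ & $x_{i-1}$\\
\bottomrule
\end{tabular}
\end{center}
Each level set of $\xi$ consists of two atoms, over which $\xi'-\xi$ integrates to $\rho$ and to $-\rho$. Let $|\nu|$ be the total mass and let $\Sigma'=\int\xi\,d\nu$. Since $(x_i+x_{i-1})/h_i=\coth(\sigma_i/2)$, we have $1\le|\nu|\le\Sigma'\le\Sigma$.

Under the probability $\nu/|\nu|$, the pair $(\zeta,\zeta')=(|\nu|/\Sigma')(\xi,\xi')$ satisfies
\[
\EE\zeta=1,\qquad\EE[\zeta'|\zeta]=\zeta,\qquad\zeta\le e^{\ell_{n-1}},\qquad\EE(\zeta-\zeta')_+=n\rho/\Sigma' .
\]
Using $\log x\le x-1$,
\[
\EE[\zeta\log\zeta]=\frac1{\Sigma'}\int\xi\log\xi\,d\nu+\log\frac{|\nu|}{\Sigma'}\le\frac1{\Sigma'}\int\psi(\xi)\,d\nu=\frac1{\Sigma'}\int\xi\,\varphi(\log\xi)\,d\nu .
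\]
This is at most $\varphi(\ell_{n-1})$. Since $\varphi(\ell)\le\ell$, it is also at most $\rho\sum_i\ell_i\coth(\sigma_i/2)$.

\textit{The law $P$.} Let $Z$ be uniform on $[0,1]$ and independent of $(X,Y)$. For a density $f$ on $[0,1]$, let $\Phi(f)$ be the Bayes error for predicting $L$ from $(V,Z)$ when $Y\sim f$. The risk of any fixed classifier is the integral of $f$ against a nonnegative function. Therefore, for densities $f$ and $f'$,
\begin{equation}\label{eq:mono}
f\ge(1-\rho)f'\quad\Longrightarrow\quad\Phi(f)\ge(1-\rho)\Phi(f').
\end{equation}
Let $\mathcal O$ be the set of densities on $[0,1]$ that have the law of $\zeta$ under Lebesgue measure. Put $\Phi_*=\inf_{\mathcal O}\Phi$, and choose $r\in\mathcal O$ with $\Phi(r)\le\Phi_*+\eta$.

Choose a function $k$ such that $(\zeta,k(\zeta,U))$ has the law of $(\zeta,\zeta')$, where $U$ is uniform on $[0,1]$ and independent of $\zeta$. Choose $\omega:[0,1]\to[0,1]$ that is uniformly distributed on each of the finitely many level sets of $r$; the normalized distribution function of each level set will do. Define
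\[
R_x(y)=k\big(r(y),\ (\omega(y)+x)\bmod1\big).
\]
For each $x$, the pair $(r,R_x)$ has the law of $(\zeta,\zeta')$. Also $\int_0^1R_x(y)\,dx=r(y)$. Let $X$ be uniform on $[0,1]$, and let $Y$ have density $R_x$ given $X=x$. Then $\delta(P)=\EE(\zeta-\zeta')_+$ and $K(P,q)=\EE[\zeta\log\zeta]$, which gives the stated bounds on both.

\textit{The gap.} Fix $x$. The values of $(r,R_x)$ split $[0,1]$ into sets that correspond to the atoms in the table. Let $r'=R_x$ on $\mathrm{up}_i\cup\mathrm{down}_i$ for $i<n$, and let $r'=r$ on the base and on $\mathrm{up}_n$. This exchanges values of $r$ between sets of equal measure, so $r'\in\mathcal O$. Moreover $R_x\ge(1-\rho)r'$. By \eqref{eq:mono}, $\Phi(R_x)\ge(1-\rho)\Phi_*$ for every $x$, and hence $e_2\ge(1-\rho)\Phi_*$. Since $\Phi_*\le e_1=\Phi(r)\le\Phi_*+\eta$, we get $\Delta(\Sch)\le\rho e_1+\eta$. Finally, $e_1\le1/2$. \qed

\section{The Optimal Gap - Proof of Theorem \ref{thm:optimal}}
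\label{app:optimal}

\subsection{Lower bounds}\label{app:lower}

Fix $\epsilon\in(0,1/2]$ and $r_0\ge b\ge2$. Suppose that $\delta(P)\ge\delta$ and $K(P,q)\le K$. Put $A=\{r>r_0\}$ and $\mu=P(A)$. From $K\ge\EE_Q\psi(r)\ge\EE_P[(\log r-1+1/r)\one_A]$ we get
\begin{equation}\label{eq:mu}
\mu\le\frac K{\log r_0-1+1/r_0}\le6K,\qquad\EE_P[\one_A\log r]\le K+\mu .
\end{equation}
With $N$ as in Lemma \ref{lem:plant}, we claim that $\EE_P[(K+N)\one_A]\le\bar K$ in each of two cases:
\begin{itemize}
\item[(i)] $b=r_0=2$ and $\bar K=30K$;
\item[(ii)] $r_0$ is large enough in terms of $(K,b,\epsilon)$ only, and $\bar K=(1+\epsilon)K$.
\end{itemize}
We have $\varphi(s)\ge s^2/3$ for $s\le1$, so \eqref{eq:kappa} gives
\begin{equation}\label{eq:N}
1\le\log(br)\le N\le\log(3b^2r^2)\qquad\text{on }A .
\end{equation}
In case (i), the expectation is thus at most $K+6K\log12+2(K+6K)\le30K$.

For case (ii), let $U=p(\{y':r(y',Z)\ge r(Y,Z)\}\,|\,Z)$. Then $P(U\le u)\le u$ for all $u\in[0,1]$. Hence $\EE_P[\one_A\log(1/U)]\le\int_0^\infty\min(\mu,e^{-v})\,dv=\mu\log(e/\mu)$. Restrict the integral $\kappa_r(s)=\int\varphi(sr(y',Z))\,q(dy'|Z)$ to the set that defines $U$. Since $\varphi(v)/v$ is increasing, this gives $e^{-N}\ge\varphi(1/b)U/r\ge U/(3b^2r)$. Therefore
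\[
\EE_P[(K+N)\one_A]\le K+\mu\big(K+2+\log(3b^2/\mu)\big).
\]
By \eqref{eq:mu}, $\mu\to0$ uniformly in $(P,q)$ as $r_0\to\infty$. This proves the claim.

Now let $N_*=30(K+1)/(\epsilon\delta)$. Define an admissible weight by
\[
w(\lambda)=\frac1H\times
\begin{cases}
0,&\lambda<e^{-N_*},\\
1/(K+\log(1/\lambda)),&e^{-N_*}\le\lambda\le1/e,\\
e^{-(\lambda-1)_+/2}/(K+1),&\lambda\ge1/e.
\end{cases}
\]
The normalizing constant satisfies
\begin{equation}\label{eq:H}
H\le\log\frac{K+N_*}{K+1}+3\le\log\Big(1+\frac{30}{\epsilon\delta}\Big)+3 .
\end{equation}
Let $A'=A\cap\{N\le N_*\}$ and $\delta_2=\EE_P[t\one_{A'}]$. By Markov's inequality, $P(A\setminus A')\le\bar K/N_*\le\epsilon\delta$. So $\delta_1+\delta_2\ge(1-\epsilon)\delta$, with $\delta_1$ as in Lemma \ref{lem:tilt}. By Lemma \ref{lem:plant} and Cauchy--Schwarz,
\[
\Delta(\Bag^w)\ge\frac{c_b}H\,\EE_P\Big[\frac{t^2\one_{A'}}{K+N}\Big]\ge\frac{c_b\,\delta_2^2}{H\bar K}.
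\]
Let $\Sch$ run $\Tilt^{\sqrt K}$ with probability $\epsilon$, and $\Bag^w$ otherwise. Put $C_1=120r_0^2/\epsilon$ and $C_2=H\bar K/((1-\epsilon)c_b)$. Then
\begin{equation}\label{eq:final}
\Delta(\Sch)\ge\frac{\delta_1^2}{C_1(\delta_1+\sqrt K)}+\frac{\delta_2^2}{C_2}
\ge\frac{(\delta_1+\delta_2)^2}{C_1(\delta_1+\delta_2+\sqrt K)+C_2}
\ge\frac{(1-\epsilon)^2\delta^2}{C_1(\delta+\sqrt K)+C_2}.
\end{equation}
The second step is Cauchy--Schwarz. The third uses that the middle expression increases with $\delta_1+\delta_2$.

Case (i) with $\epsilon=1/2$ gives the lower bound in \eqref{eq:rate}. The mean number of mimic draws is then at most $e^{N_*}=e^{60(K+1)/\delta}$. In case (ii), $C_1$ does not depend on $\delta$, so \eqref{eq:H} and \eqref{eq:final} give
\[
\liminf_{\delta\to0}\ G(\delta,K)\,\frac{K\log(1/\delta)}{\delta^2}\ge\frac{(1-\epsilon)^3c_b}{1+\epsilon}.
\]
Letting $\epsilon\to0$ and $b\to\infty$ gives the lower bound in \eqref{eq:sharp}.

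\subsection{Upper bounds}\label{app:upper}

We apply Lemma \ref{lem:ladder} twice, using $\coth(\sigma/2)\le1+2/\sigma$ and letting $\eta\to0$.

\textit{Equal steps.} Let $\ell=\max(K,\sqrt{2K})$, so that $\varphi(\ell)\le\min(\ell,\ell^2/2)\le K$. Take $\sigma_i=8\delta$, $n=1+\lfloor\ell/(8\delta)\rfloor$ and $\rho=2\delta/n$. Then $\ell_{n-1}\le\ell$ and $\Sigma\le1+2\delta+1/2\le2$. So $K(P,q)\le K$ and $\delta(P)\ge\delta$. Hence
\begin{equation}\label{eq:up1}
G(\delta,K)\le\frac\delta n\le\frac{8\delta^2}{\max(8\delta,\sqrt{2K},K)} .
\end{equation}

\textit{Growing steps.} Fix $\epsilon\in(0,1]$. Put $a=2(1+\epsilon)^3\delta/K$ and $T=\log(\epsilon/\delta)-1$. Assume that $a\le\epsilon$ and $T\ge6/\epsilon$. Take
\[
n=\lfloor\log(\epsilon/\delta)/a\rfloor,\qquad\sigma_i=\delta(1+a)^i,\qquad\rho=(1+\epsilon)\delta/n .
\]
Then $na\ge T$ and $\sigma_i\le\epsilon$, so $\coth(\sigma_i/2)\le(2+\epsilon)/\sigma_i$. Geometric sums give $\ell_i\le\sigma_i(1+a)/a$ and $\sum_i1/\sigma_i\le1/(a\delta)$. Therefore
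\[
K(P,q)\le\frac{(1+\epsilon)(2+\epsilon)(1+a)\,\delta}a\le K,\qquad
\Sigma-1\le\frac{(1+\epsilon)(2+\epsilon)}{na}\le\frac6T\le\epsilon .
\]
It follows that $\delta(P)\ge\delta$, and
\begin{equation}\label{eq:up2}
G(\delta,K)\le\frac\rho2\le\frac{(1+\epsilon)^4\,\delta^2}{K(\log(\epsilon/\delta)-1)} .
\end{equation}
For fixed $K$ and $\epsilon$, the two assumptions hold for all small $\delta$. This gives the upper bound in \eqref{eq:sharp}.

For \eqref{eq:rate}, take $\epsilon=1$. If $\delta\le e^{-7}$ and $K\ge16\delta$, then \eqref{eq:up2} gives $G(\delta,K)\le19\delta^2/(K\log(1/\delta))$, which suffices together with \eqref{eq:up1}. If $\delta>e^{-7}$, then $K\log(1/\delta)\le7K$. If $K<16\delta$, then $K\log(1/\delta)\le4\sqrt{K\delta}\log(1/\delta)\le3\sqrt K$. In these two cases \eqref{eq:up1} alone suffices. \qed

\section{Candidate Mimics - Proofs for Section \ref{sec:mimic}}

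\subsection{Proof of Corollary \ref{cor:bounded}}

Here $K(P,q)\le K:=\log\Gamma$. Follow Appendix \ref{app:lower} in case (i) with $\epsilon=1/2$, but take $N_*=\log(12\Gamma^2)$. By \eqref{eq:N}, $A'=A$. The first bound in \eqref{eq:H} gives $H\le3+\log3$. Since $K\ge\log2$, \eqref{eq:final} is at least a universal constant times $\delta^2/\log\Gamma$. The mean number of draws is at most $e^{N_*}=12\Gamma^2$.

For the converse, use the equal steps of Appendix \ref{app:upper} with $\ell=\log\Gamma$. Then $r\le\Gamma$ and $\delta(P)\ge\delta$, and the worst-case gap is at most $8\delta^2/\log\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:calls}}

Let $Z$ be constant, and put $\eta=2\delta e^{-K/(2\delta)}$. For a dyadic interval $J\subset[0,1)$ with halves $J_0$ and $J_1$, define a pair $(P_J,q_J)$ as follows. Under $P_J$, $X$ is a fair bit. Given $X$, the variable $Y$ is uniform on $J_X$ with probability $2\delta$, and equals $-1$ otherwise. A draw from $q_J$ is uniform on $J$ with probability $\eta$, and equals $-1$ otherwise. Then $\delta(P_J)=\delta$ and
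\[
K(P_J,q_J)=2\delta\log\frac{2\delta}\eta+(1-2\delta)\log\frac{1-2\delta}{1-\eta}\le K .
\]
Let $\Sch_0$ be the scheme obtained from $\Sch$ by replacing every mimic draw with $-1$. Its kernel does not depend on $J$. The two schemes can be coupled so that $(X,L,V)$ differs with probability at most $M\eta$. So each Bayes risk changes by at most $M\eta$, and $\Delta(\Sch)\le\Delta(\Sch_0)+2M\eta$.

Let $\Phi(J)\in[0,1]$ be the risk $e_1$ of $\Sch_0$ under $P_J$. The law of $Y$ given $X=x$ under $P_J$ is the law of $Y$ under $P_{J_x}$. So the gap of $\Sch_0$ under $P_J$ is $\Phi(J)-\frac12(\Phi(J_0)+\Phi(J_1))$. Average this over the intervals of length $2^{-k}$, and sum over $k\ge0$. The sum telescopes and is at most $1$. Hence the infimum over $J$ of the gap of $\Sch_0$ is zero, and the infimum of $\Delta(\Sch)$ is at most $2M\eta=4M\delta e^{-K/(2\delta)}$. \qed

\end{document}
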